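# Private Multi-Task Learning under Bounded Collusion: Optimal Error and the Role of the Billboard

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL) every client receives its own model, so a privacy guarantee must say how many clients may pool what they receive. Existing methods mostly use a public *billboard*, which protects a client against all the others. We determine the cost of protection against $t$ colluding clients, for every $t$, when the models are linear statistics of the data. One design suffices throughout: a billboard together with an independently noised message to each client. For every task-relationship matrix, this design attains the optimal error among all mechanisms up to a universal constant, and that error is the value of a semidefinite program. When each client's task is itself private, we characterize the optimal error of every scalar workload at constant $\epsilon$, up to polylogarithmic factors. This includes joint differential privacy, and it shows that hiding the tasks is nearly free.

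## 1 Introduction

Multi-task learning lets $m$ clients with related tasks improve their models using one another's data. Hu, Wu and Smith (2023) formulated client-level privacy for MTL in the billboard model. A trusted server publishes a differentially private signal, and each client combines it with its own data. They point out that this gives $(m-1)$-out-of-$m$ protection in the sense of secret sharing, and that it asks for more than joint differential privacy (JDP).

This protection can be expensive. Aliakbarpour et al. (2024) give problems on which billboard privacy, JDP, and privacy against a single client have three different error rates. They suggest looking for algorithmic paradigms beyond the billboard. The space of candidates is large, since a server with private channels can correlate the clients' noise in any way, as a secret-sharing scheme does. This leaves two questions. *For a given problem, what does it cost to resist $t$ colluders? Which mechanisms achieve that cost?*

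We answer both questions for linear statistics. Our method, Billboard Plus Messages (BPM), splits the statistic in two. One part is answered publicly. The other depends so weakly on any one client that it can be sent to each recipient with independent noise. Our contributions are as follows.

- **A normal form.** Every unbiased mechanism that resists $t$ colluders can be replaced by BPM, increasing each client's error covariance by at most a constant factor (Theorem 1).
- **Optimal error for every relationship matrix.** For multi-task averaging we characterize the error of the best mechanism, biased or not, within universal constants. The constants do not depend on the matrix, the dimension or $t$ (Theorem 2).
- **Optimal error with private tasks.** When each client also hides which statistic it wants, the optimal error is governed by an approximate factorization norm of the worst $m\times m$ submatrix of the workload (Theorem 3).

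These results do not follow by applying known bounds to one coalition at a time. Section 5.3 gives a problem in which any one coalition can be served with error $O(1)$, while resisting all coalitions at once forces error $\Omega(\sqrt t)$.

## 2 Background and Related Work

**Private multi-task learning.** JDP is due to Kearns et al. (2014), and the billboard model to Hsu et al. (2014). Jain et al. (2021), Bietti et al. (2022) and Hu et al. (2023) design billboard algorithms for particular forms of personalization. Hu et al. focus on mean regularization and leave general relationship matrices (Zhang & Yeung, 2010) to future work.

**Collusion and private queries.** Privacy against one client is the marginal privacy of Kannan et al. (2015). The closest work to ours is Aliakbarpour et al. (2024). They compare $t=1$, $t=m-1$ and the billboard on two problems, indexed mean estimation and indexed classification. We treat every linear workload and every $t$. Dwork et al. (2012) and Hsu et al. (2013) protect the queries of data analysts. Their accuracy bounds are for arbitrary counting queries and do not adapt to the workload's structure.

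**Factorization mechanisms.** For a single public output, factorization norms govern the error of linear queries (Li et al., 2010; Nikolov et al., 2013; Edmonds et al., 2020; Nikolov & Tang, 2024). From this literature we take the norm $\gamma_F$ and the idea of reading a factorization off a mechanism's error covariance. The approximate $\gamma_2$ norm appears in communication complexity (Linial & Shraibman, 2009) and in local privacy (Edmonds et al., 2020). To our knowledge, its connection to collusion is new.

**Techniques.** Our splitting lemma uses Maurey's sampling argument, as in the transfer principle of Oliveira (2016). Theorem 2 combines it with a score attack (Bun et al., 2014; Cai et al., 2023) and Gaussian sign rounding (Rietz, 1974). Theorem 3 uses cut-norm sampling (Alon et al., 2003; Rudelson & Vershynin, 2007), disambiguation of partial concepts (Alon et al., 2021), weight doubling (Clarkson, 1995), and the privacy analysis of set cover (Gupta et al., 2010). We prove the versions that we need.

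## 3 Multi-Task Setup and Privacy Formulation

### 3.1 Problem Setup

Client $i\in[m]$ holds private data $D_i$, and a mechanism returns an output $y_j$ to each client $j$. We consider three problems.

**Additive statistics.** Client $j$ wants $\sum_i f_{ji}(D_i)\in\mathbb R^d$, where the $f_{ji}$ are arbitrary public functions. Examples are weighted moments, histograms, and gradients at public points.

**Relationship learning.** Client $i$ holds a local estimate $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. Let $X$ have rows $x_i$. With quadratic local losses and a relationship matrix $\Omega\succeq0$, the MTL objective is

$$\min_W\ \frac12\sum_{i=1}^m\|w_i-x_i\|^2+\frac12\operatorname{tr}(W^\top\Omega W).\tag{1}$$

This is multi-task averaging (Feldman et al., 2014). Its solution is $AX$ with $A=(I+\Omega)^{-1}$. We allow any public $A\in\mathbb R^{m\times m}$. The error of a mechanism $\mathcal M$ is $\sup_X(\mathbb E\|\mathcal M(X)-AX\|_F^2)^{1/2}$.

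**Private tasks.** A public workload is a function $F:\mathcal Q\times\mathcal X\to\mathbb R$ on finite sets of tasks and records. Client $j$ holds $D_j=(q_j,x_j)$ and wants $\sum_iF(q_j,x_i)$. Both parts of $D_j$ are private. The error is the largest root mean squared error over all inputs and clients. We assume that $F(\cdot,x_0)=0$ for some record $x_0$. This loses no generality, because subtracting $F(q,x_0)$ from row $q$ shifts each target by an amount that its client knows.

### 3.2 Privacy Formulation

A release is $\rho$-zCDP in $D_i$ if its laws on any two inputs differing only in $D_i$ have Rényi divergence at most $\rho a$ at every order $a>1$. It is $(\epsilon,\delta)$-DP in $D_i$ if these laws satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

**Definition 1 ($t$-out-of-$m$ privacy).** Let $1\le t\le m-1$. A mechanism is $t$-out-of-$m$ $\rho$-zCDP if, for every coalition $S$ with $|S|\le t$ and every $i\notin S$, the tuple $y_S$ is $\rho$-zCDP in $D_i$. The $(\epsilon,\delta)$ version is defined in the same way.

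The case $t=m-1$ is JDP. We use three facts from Bun and Steinke (2016). Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. The parameters $\rho$ add under adaptive composition. Finally, $\rho$-zCDP bounds the KL divergence by $\rho$.

## 4 BPM: Billboard Plus Messages

### 4.1 Algorithm

> **Algorithm 1: BPM**
>
> **Input:** public maps $r_i$ and $e_{ji}$ into Euclidean unit balls, linear maps $L_j$ and $M_j$, and local maps $h_j$.
>
> 1. The server publishes $Z=\sum_i r_i(D_i)+\mathcal N(0,\tfrac4\rho I)$.
> 2. It sends $z_j=\sum_i e_{ji}(D_i)+\mathcal N(0,\tfrac{4t}\rho I)$ to client $j$ alone. All noise is independent.
> 3. Client $j$ outputs $y_j=h_j(D_j)+L_jZ+M_jz_j$.

### 4.2 Privacy Analysis

Each sum has sensitivity at most $2$. Thus the billboard is $\rho/2$-zCDP and each message is $\rho/(2t)$-zCDP. By composition, Algorithm 1 is $t$-out-of-$m$ $\rho$-zCDP.

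**Remark (Larger and adaptive coalitions).** The same argument gives the parameter $\frac\rho2(1+s/t)$ against any $s$ clients. This holds even if they are corrupted one after another, based on what has been seen so far.

### 4.3 Optimality Analysis

All three theorems rest on the following lemma. We view vectors in $\mathbb R^{md}$ as having $m$ blocks, one for each client.

**Lemma 1 (Splitting).** *Let $\Sigma\succeq0$ have diagonal blocks $\Sigma_j$, and fix $i\in[m]$. Suppose that $\langle a,c\rangle^2\le a^\top\Sigma a$ for every $a$ with $a_i=0$ and at most $t$ nonzero blocks. Then there are vectors $r$ and $e_j$ of norm at most one such that*

$$c_j=(\Sigma^{1/2}r)_j+t^{-1/2}\,\Sigma_j^{1/2}e_j\qquad\text{for all }j\ne i.$$

Think of $c$ as the effect of client $i$ on the outputs, and of $\Sigma$ as the noise covariance. If the noise hides $c$ from every $t$ clients, then $c$ has two parts. The first is hidden from all clients together. The second is $\sqrt t$ times smaller than each client's own noise.

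**Theorem 1 (Normal form).** *Let $\rho\le1$, and let $\mathcal M$ be an unbiased $t$-out-of-$m$ $\rho$-zCDP mechanism for an additive statistic. Suppose that on some input its outputs $y_j$ have finite covariances $\Sigma_j$. Then an unbiased instance of Algorithm 1 has $\operatorname{Cov}(y_j)\preceq52\,\Sigma_j$ for every client $j$ and every input.*

Biased mechanisms can also ignore part of the statistic. For relationship learning, we show that this is their only further advantage. Let $\mathcal C$ be the set of positive semidefinite matrices with unit diagonal, and define the norms

$$\beta(B)=\max_{C\in\mathcal C}\sqrt{\operatorname{tr}(BCB^\top)},\qquad \gamma_F(B)=\min_{B=LR}\|L\|_F,\qquad \nu(B)=\Big(\sum_j\max_iB_{ji}^2\Big)^{1/2}.$$

Here and below, a factorization $B=LR$ requires every column of $R$ to have norm at most one. Put $\tau=\sqrt{d/\rho}$ and

$$\Phi_t(A)=\min_{\substack{A=\Lambda+A_0+A_1+A_2\\ \Lambda\text{ diagonal}}}\ \beta(A_0)+\tau\,\gamma_F(A_1)+\tau\sqrt t\,\nu(A_2).\tag{2}$$

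The part $\Lambda$ is computed locally, $A_0$ is ignored, $A_1$ goes on the billboard, and $A_2$ is sent in messages.

**Theorem 2 (Relationship learning).** *Let $\rho\le d/32$. For every $A$ and $t$, the optimal error $\operatorname{opt}_t(A)$ over all $t$-out-of-$m$ $\rho$-zCDP mechanisms satisfies*

$$\tfrac1{28}\,\Phi_t(A)\ \le\ \operatorname{opt}_t(A)\ \le\ 2\,\Phi_t(A).$$

*Algorithm 1 attains the upper bound.*

The three norms are semidefinite representable, so a near-optimal mechanism can be found in polynomial time. Proofs are in Appendices A.1 and A.2.

**Remark (Cost of using only a billboard).** Since $\gamma_F(B)\le\|B\|_F\le\sqrt m\,\nu(B)$, requiring $A_2=0$ increases (2) by at most a factor $\sqrt{m/t}$. Corollary 4(b) below shows that this order is attained, with $k=m/2$ and constant $\tau$.

### 4.4 Private Tasks

Let $\gamma_2(B)$ be the minimum, over factorizations $B=LR$, of the largest row norm of $L$. Let $\|B\|_{\max}$ be the largest absolute entry of $B$. Define

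$$\kappa_t(B)=\min_{B=B_1+B_2}\gamma_2(B_1)+\sqrt t\,\|B_2\|_{\max},\qquad \Gamma=\max_{q\in\mathcal Q^m,\ x\in\mathcal X^m}\kappa_t\Big(\big(F(q_j,x_i)\big)_{j,i\le m}\Big).$$

**Theorem 3 (Private tasks).** *Let $0<\epsilon\le1$ and $0<\delta\le1/10$. For every workload $F$ and every $t$:*

1. *Every $t$-out-of-$m$ $(\epsilon,\delta)$-DP mechanism has error at least $\Gamma/25$, even if the tasks are public.*
2. *There is an unbiased $t$-out-of-$m$ $(\epsilon,\delta)$-DP mechanism, protecting both tasks and records, with error*
$$O\Big(\Gamma\,\epsilon^{-3/2}\log^{5/2}\big(m|\mathcal Q|/\delta\big)\Big).$$
*It consists of a billboard and independently noised messages.*

The gap between the bounds does not depend on $|\mathcal X|$, and $m$ need not be large relative to the workload.

The difficulty is that $\Gamma$ only promises a good split for each set of $m$ tasks separately. Publishing the split for the tasks that are present could reveal those tasks. We therefore show that a good split exists for every *distribution* over tasks. The server then privately learns a distribution whose split also works for the actual clients. Appendices A.3 to A.5 give the mechanism and the proof.

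## 5 Applications

The calculations for this section are in Appendix A.6.

### 5.1 Mean, Cluster and Subspace Regularization

Let $P$ be a rank-$k$ orthogonal projection whose diagonal entries all equal $k/m\le1/2$. Take $\Omega=\lambda(I-P)$ in (1). Mean regularization is the case $P=\mathbf1\mathbf1^\top/m$.

**Corollary 4.** *For $\rho\le d/32$, the per-client error $\operatorname{opt}_t(A)/\sqrt m$ is within universal constants of $\frac\lambda{1+\lambda}$ times*

- *(a) $\min\{1,\tau k/m\}$, if $P$ averages within $k$ clusters of equal size;*
- *(b) $\min\{1,\tau\sqrt{k\min(t,k)}/m\}$, if $|P_{ij}|\le\sqrt k/m$ for all $i\neq j$.*

Case (b) holds, for example, when $\frac mkP$ is the Gram matrix of a union of mutually unbiased orthonormal bases of $\mathbb R^k$.

The two cases have the same spectrum but behave differently. In case (a), which includes the regularizer of Hu et al., resisting everyone costs no more than resisting one client. In case (b), the error can grow like $\sqrt t$ until $t$ reaches $k$.

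### 5.2 Indexed Mean Estimation

Let $\mathcal Q=[n]$, $\mathcal X=\{0,1\}^n$ and $F(q,x)=x_q$. Then $\Gamma=\Theta(\sqrt{\min(t,n)})$, which corresponds to squared error $\min(t,n)/m^2$ for empirical means. At constant $\epsilon$, this interpolates between the privacy terms $1/m^2$ and $1/m$ of Aliakbarpour et al. (2024).

### 5.3 No Single Coalition Explains the Cost

Let $t-1$ be a prime congruent to $1$ modulo $4$. Lubotzky et al. (1988) construct $t$-regular graphs of arbitrarily large girth in which every eigenvalue except the top one has absolute value at most $2\sqrt{t-1}$. Take such a graph with girth greater than $2t$, and let $m$ be its number of vertices. Let $F$ be its adjacency matrix with a zero column added.

Any $t$ rows of $F$ have $\gamma_2\le2$. A server that only had to answer one known coalition could therefore achieve error $O(1)$ at constant $\epsilon$ and $\delta$. However, $\Gamma\ge\sqrt t/4$. By Theorem 3, a mechanism that resists every coalition has error at least $\sqrt t/100$.

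## 6 Conclusion and Future Work

For the linear problems studied here, a billboard and independent messages achieve the optimal cost of resisting $t$ colluders, up to the stated factors. Theorem 3 leaves a gap in logarithmic factors and in $\epsilon$, and we do not claim that its mechanism is efficient. Our results also do not cover iterative training with general losses. There, honest clients feed their private messages into later rounds and may relay information to a coalition. Whether a similar normal form exists in that setting remains open.

## A Appendix

### A.1 Normal Form: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix any $a$ with $a_i=0$. Put $n_j=\|\Sigma_j^{1/2}a_j\|$ and $N=\sum_jn_j$. We claim that

$$\langle a,c\rangle\le\|\Sigma^{1/2}a\|+N/\sqrt t.\tag{3}$$

Let $a^{(j)}$ be $a$ with every block except the $j$th set to zero. If $n_j=0$, then $\Sigma^{1/2}a^{(j)}=0$, and the hypothesis gives $\langle a^{(j)},c\rangle=0$. Such blocks can be set to zero without changing either side of (3). We may therefore assume that $n_j>0$ on every nonzero block and that $N>0$.

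Let $v$ equal $(N/n_j)a^{(j)}$ with probability $n_j/N$. Then $\mathbb Ev=a$ and $v^\top\Sigma v=N^2$. The average $\hat a$ of $t$ independent copies of $v$ has at most $t$ nonzero blocks, and $\hat a_i=0$. Hence

$$\langle a,c\rangle^2\le\mathbb E\langle\hat a,c\rangle^2\le\mathbb E\,\hat a^\top\Sigma\hat a\le a^\top\Sigma a+N^2/t,$$

which proves (3).

The right side of (3) is the support function of the compact convex set

$$\mathcal K=\big\{\Sigma^{1/2}r+t^{-1/2}(\Sigma_j^{1/2}e_j)_{j}\ :\ \|r\|\le1,\ \|e_j\|\le1\big\}.$$

Let $V_i$ be the subspace of vectors supported on block $i$. If $c$ were outside the closed convex set $\mathcal K+V_i$, a strictly separating vector $a$ would have $a_i=0$ and violate (3). ∎

**Proof of Theorem 1.** Let $D^0$ be the given input, $\Sigma$ the covariance of all outputs on $D^0$, and $\chi=e^{2\rho}-1$. Replace $D_i^0$ by any $D_i$. By unbiasedness, the mean output moves by the vector $c$ with blocks $c_j=f_{ji}(D_i)-f_{ji}(D_i^0)$.

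For $|S|\le t$ and $i\notin S$, the order-2 Rényi bound says that the $\chi^2$-divergence of the new law of $y_S$ from the old one is at most $\chi$. By Cauchy–Schwarz, $\langle a,c\rangle^2\le\chi\,a^\top\Sigma a$ for all $a$ supported on $S$.

Let $L_j$ be the $j$th block row of $(\chi\Sigma)^{1/2}$, and let $M_j=(\chi\Sigma_j/t)^{1/2}$. Lemma 1 gives vectors $r_i(D_i)$ and $e_{ji}(D_i)$ of norm at most one with

$$f_{ji}(D_i)-f_{ji}(D_i^0)=L_jr_i(D_i)+M_je_{ji}(D_i)\qquad(j\ne i).$$

Set $e_{jj}=0$ and $h_j(D_j)=f_{jj}(D_j)-L_jr_j(D_j)+\sum_{i\ne j}f_{ji}(D_i^0)$. Algorithm 1 is then unbiased, and

$$\operatorname{Cov}(y_j)=\tfrac4\rho L_jL_j^\top+\tfrac{4t}\rho M_jM_j^\top=\tfrac{8\chi}\rho\Sigma_j\preceq8(e^2-1)\Sigma_j\preceq52\,\Sigma_j.\qquad∎$$

### A.2 Relationship Learning: Proof of Theorem 2

**Upper bound.** Take an optimal decomposition in (2) and an optimal factorization $A_1=LR$. Put $a_j=\max_i|(A_2)_{ji}|$. Run Algorithm 1 with

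$$r_i=R_{\cdot i}\,x_i^\top,\qquad e_{ji}=(A_2)_{ji}\,x_i/a_j,\qquad y_j=\Lambda_{jj}x_j+(LZ)_j+a_jz_j,$$

where $0/0=0$ and $r_i$ is measured in Frobenius norm. Since $XX^\top\preceq C$ for some $C\in\mathcal C$, we have $\|A_0X\|_F\le\beta(A_0)$. The squared error is therefore at most

$$\beta(A_0)^2+4\tau^2\gamma_F(A_1)^2+4\tau^2t\,\nu(A_2)^2\le4\Phi_t(A)^2.$$

**Lower bound.** Let $\mathcal M$ be private with error $\alpha<\infty$.

*Step 1: a prior.* Fix $C\in\mathcal C$ and put $Q=(I+C)/2$. Let $G\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,Q)$ columns, and denote its rows by $g_i$. Give client $i$ the unit vector $x_i=\operatorname{sign}(g_i)/\sqrt d$. Put

$$\mathcal E=\mathcal M(X)-AX,\qquad\Sigma=\mathbb E\,\mathcal E\mathcal E^\top,$$

so that $\operatorname{tr}\Sigma\le\alpha^2$.

Let $U=Q^{-1}G$ have rows $u_i$. The cross-covariance of $u_i$ and $g_k$ is $I_d$ if $k=i$, and zero otherwise. Hence $u_i$ is independent of the other rows $G_{-i}$, and $\mathbb E[u_i\mid g_i]=g_i$. It follows that

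$$\mathbb E\langle x_i,u_i\rangle=b:=\sqrt{2d/\pi}.$$

Also $u_i\sim\mathcal N(0,\omega_iI_d)$, where $\omega_i=(Q^{-1})_{ii}\le2$.

*Step 2: the ignored part.* Define $A_0=-b^{-1}\mathbb E[\mathcal EU^\top]$. For $a,h\in\mathbb R^m$, Cauchy–Schwarz gives

$$(a^\top A_0h)^2\le\tfrac\pi2\,(a^\top\Sigma a)(h^\top Q^{-1}h).$$

Taking $h=QA_0^\top a$ shows that $A_0(I+C)A_0^\top\preceq\pi\Sigma$. In particular,

$$\operatorname{tr}(A_0CA_0^\top)\le\pi\alpha^2,\qquad|(a^\top A_0)_i|\le\sqrt{\pi\,a^\top\Sigma a}.\tag{4}$$

*Step 3: privacy.* Fix $i$ and a vector $a$ supported on a set $S$ with $i\notin S$ and $|S|\le t$. Let $V=(G_{-i},y_S)$. Given $G_{-i}$, changing $u_i$ changes only client $i$'s data, so any two resulting laws of $y_S$ have KL divergence at most $\rho$. By convexity of KL divergence and the independence in Step 1, the mutual information satisfies $I(u_i;V)\le\rho$.

A distribution with mean $\mu$ has KL divergence at least $\|\mu\|^2/(2\omega_i)$ from $\mathcal N(0,\omega_iI)$. Applying this to the law of $u_i$ given $V$ yields

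$$\mathbb E\big\|\mathbb E[u_i\mid V]\big\|^2\le4\rho.\tag{5}$$

Write $\theta=(a^\top(A-A_0))_i$ and $s=\sqrt{a^\top\Sigma a}$. The vector

$$Y=\sum_ja_jy_j-\sum_{k\ne i}(a^\top A)_kx_k=(a^\top A)_i\,x_i+\mathcal E^\top a$$

is a function of $V$, and $\mathbb E\langle Y,u_i\rangle=b\theta$. By (4), $(\mathbb E\|Y\|^2)^{1/2}\le|\theta|+(1+\sqrt\pi)s$. Cauchy–Schwarz and (5) now give

$$b|\theta|\le2\sqrt\rho\,\big(|\theta|+(1+\sqrt\pi)s\big).$$

Equivalently, $(\tau/\sqrt{2\pi}-1)|\theta|\le(1+\sqrt\pi)s$. Since $\tau\ge\sqrt{32}$, this implies $|\theta|\le13s/\tau$.

*Step 4: splitting.* Apply Lemma 1 to each column of $A-A_0$, with blocks of size one and the matrix $(13/\tau)^2\Sigma$. We obtain a diagonal $\Lambda$ and matrices $A_1,A_2$ with

$$A-A_0=\Lambda+A_1+A_2,\qquad\tau\gamma_F(A_1)\le13\alpha,\qquad\tau\sqrt t\,\nu(A_2)\le13\alpha.\tag{6}$$

The set of all $A_0$ admitting a decomposition (6) is convex and does not depend on $C$. For every $C\in\mathcal C$, we have found a member with $\operatorname{tr}(A_0CA_0^\top)\le\pi\alpha^2$. This function is continuous, convex in $A_0$ and linear in $C$, and $\mathcal C$ is compact and convex. By Sion's minimax theorem, the infimum of $\beta(A_0)^2$ over the set is at most $\pi\alpha^2$. Thus $\Phi_t(A)\le(\sqrt\pi+26)\alpha\le28\alpha$. ∎

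### A.3 Private Tasks: Proof of the Lower Bound in Theorem 3

Let a private mechanism have error $\alpha$. Fix tasks $q_j$ and records $x_i$, and put $A_{ji}=F(q_j,x_i)$. Draw $b\in\{0,1\}^m$ uniformly. Client $i$ receives $(q_i,x_i)$ if $b_i=1$, and $(q_i,x_0)$ otherwise. The target is $Ab$, and the matrix $\Sigma=\mathbb E(y-Ab)(y-Ab)^\top$ has $\Sigma_{jj}\le\alpha^2$.

Fix $i$ and a $t$-sparse $a$ with $a_i=0$. Put

$$\theta=(a^\top A)_i,\qquad Y=a^\top y-\sum_{k\ne i}(a^\top A)_kb_k.$$

Condition on $b_{-i}$, and let $P_0$ and $P_1$ be the laws of $Y$ for the two values of $b_i$. For the event $E=\{|Y|\ge|\theta|/2\}$, privacy gives $P_1(E)\le eP_0(E)+0.1$. Hence $P_0(E)+P_1(E^c)\ge0.9/e$, and

$$a^\top\Sigma a=\mathbb E(Y-\theta b_i)^2\ge\frac{\theta^2}8\cdot\frac{0.9}e\ge\frac{\theta^2}{25}.$$

Taking $a$ to be a coordinate vector bounds the off-diagonal entries of $A$ by $5\alpha$. Any entry of $F$ can be placed off the diagonal, so $\|F\|_{\max}\le5\alpha$.

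Lemma 1, applied with $25\Sigma$, gives $A=\Lambda+A_1+A_2$ with $\Lambda$ diagonal, $\gamma_2(A_1)\le5\alpha$ and $\|A_2\|_{\max}\le5\alpha/\sqrt t$. Because $\|B\|_{\max}\le\gamma_2(B)$ for every $B$, the entries of $\Lambda$ are at most $15\alpha$ in absolute value. So $\gamma_2(\Lambda)\le15\alpha$ and $\kappa_t(A)\le25\alpha$. The argument never changed a task, so it also applies when tasks are public. ∎

### A.4 Private Tasks: A Split for Every Task Distribution

Note that $\|F\|_{\max}\le\Gamma$. We assume $\Gamma>0$, since otherwise $F=0$. Write $\|Y\|_1$ for the sum of the absolute entries of $Y$, and $\|Y\|_\square$ for the maximum of $s^\top Ys'$ over sign vectors $s,s'$. We use Grothendieck's inequality in the form $\langle Y,B\rangle\le1.8\,\|Y\|_\square\,\gamma_2(B)$ (Krivine, 1979).

We also need a sampling bound. Let $v_1,\dots,v_m$ be i.i.d. finitely supported random vectors, and let $s$ range over sign vectors. Then

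$$\mathbb E\max_s\frac1m\sum_i|\langle s,v_i\rangle|\le\max_s\mathbb E|\langle s,v_1\rangle|+\frac2{\sqrt m}\sum_l(\mathbb Ev_{1,l}^2)^{1/2}.\tag{7}$$

Indeed, symmetrization and contraction (Ledoux & Talagrand, 1991) bound the difference of the first two terms by $\frac2m\mathbb E\|\sum_i\varepsilon_iv_i\|_1$, where the $\varepsilon_i$ are independent random signs. Applying Jensen's inequality in each coordinate gives (7).

**Lemma 2.** *For every distribution $p$ on $\mathcal Q$ with full support, there is a decomposition $F=F_1+F_2+F_3$ with*

$$\gamma_2(F_1)+\sqrt t\,\|F_2\|_{\max}+\sqrt m\,\max_x\big(\mathbb E_{q\sim p}F_3(q,x)^2\big)^{1/2}\le10\,\Gamma.$$

**Proof.** Let $N>0$ be the minimum of the left side. This minimum is a norm of $F$. By duality there is a $Y$ with $\langle Y,F\rangle=N$ such that, for every $B$, the value $\langle Y,B\rangle$ is at most each of the three terms evaluated at $B$. Put $h_x=(\sum_qY_{qx}^2/p_q)^{1/2}$. Testing on rank-one sign matrices, on $\operatorname{sign}(Y)$, and on $Y_{qx}/(p_qh_x)$ gives

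$$\|Y\|_\square\le1,\qquad\|Y\|_1\le\sqrt t,\qquad\sum_xh_x\le\sqrt m.$$

Discard the zero columns of $Y$. Let $\xi$ be the distribution with $\xi_x\propto h_x$, and put $z(q,x)=Y_{qx}/(p_q\xi_x)$. For each remaining $x$,

$$\mathbb E_{q\sim p}\,z(q,x)^2=h_x^2/\xi_x^2\le m.\tag{8}$$

Draw $x_1,\dots,x_m\sim\xi$ and $q_1,\dots,q_m\sim p$, all independently. Define

$$Y'_{qi}=p_qz(q,x_i)/m,\qquad\hat Y_{ji}=z(q_j,x_i)/m^2,\qquad\hat F_{ji}=F(q_j,x_i).$$

First apply (7) to $v_i=(p_qz(q,x_i))_q$. By Jensen's inequality and (8), $\mathbb E\|Y'\|_\square\le\|Y\|_\square+2$. Next condition on the $x_i$ and apply (7) to $v_j=(z(q_j,x_i)/m)_i$. By (8), $\mathbb E\|\hat Y\|_\square\le\mathbb E\|Y'\|_\square+2\le5$.

We also have $\mathbb E\|\hat Y\|_1=\|Y\|_1\le\sqrt t$ and $\mathbb E\langle\hat Y,\hat F\rangle=N$. Since $\kappa_t(\hat F)\le\Gamma$ for every outcome,

$$N\le\Gamma\,\mathbb E\big[1.8\,\|\hat Y\|_\square+\|\hat Y\|_1/\sqrt t\big]\le10\,\Gamma.\qquad∎$$

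For each $p$, fix such a decomposition and put $\bar F=F-F_1$. This is the part that will be sent in messages. The next lemma covers its large entries by a small family of sets of tasks.

Let $n=|\mathcal Q|$ and $\ell=\log_2(n+1)$. Let $\mathcal V$ be the set of powers of two in $[1,t]$, and put $s_v=50\Gamma/\sqrt v$.

**Lemma 3.** *For every such $p$ and every $v\in\mathcal V$, there is a family $\mathcal T_v(p)$ of at most $2\cdot2^{v\ell^2}$ subsets of $\mathcal Q$ such that:*

1. *every $T\in\mathcal T_v(p)$ has $p(T)\le v/(2m)$;*
2. *for every record $x$ and either sign, the set $\{q:\pm\bar F(q,x)>s_v\}$ is contained in a member of $\mathcal T_v(p)$.*

**Proof.** We construct at most $2^{v\ell^2}$ sets for the positive sign. The negative sign is symmetric. Define a partial labelling $\phi_x$ by $\phi_x(q)=1$ if $\bar F(q,x)>s_v$, and $\phi_x(q)=0$ if $\bar F(q,x)\le s_v/2$. Say that $\mathcal Z\subseteq\mathcal X$ *shatters* a set of tasks if every $0/1$ pattern on that set is realized by some $\phi_x$ with $x\in\mathcal Z$.

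*No $v$ tasks are shattered.* Let $H$ be a $v\times v$ Hadamard matrix. For every $v\times v$ matrix $B$, we have $|\langle H,B\rangle|\le v^{3/2}\gamma_2(B)$ and $|\langle H,B\rangle|\le v^2\|B\|_{\max}$. Since $v\le t$,

$$|\langle H,B\rangle|\le v^{3/2}\kappa_t(B).\tag{9}$$

Suppose that $q_1,\dots,q_v$ are shattered. Choose records $x_i^\pm$ such that $\phi_{x_i^\pm}(q_j)=(1\pm H_{ji})/2$, and put $B^\pm_{ji}=\bar F(q_j,x_i^\pm)$. Then

$$\langle H,B^+-B^-\rangle>v^2s_v/2=25\,\Gamma v^{3/2}.$$

But $\kappa_t(B^\pm)\le\Gamma+\gamma_2(F_1)\le11\Gamma$, which contradicts (9).

*Completing the labellings.* This step follows Alon et al. (2021). Let $\operatorname{sh}(\mathcal Z)$ count the sets shattered by $\mathcal Z$. We have just shown that $\operatorname{sh}(\mathcal X)\le(n+1)^v=2^{v\ell}$. Put $\mathcal Z_{q,b}=\{x\in\mathcal Z:\phi_x(q)=b\}$. Then

$$\operatorname{sh}(\mathcal Z_{q,0})+\operatorname{sh}(\mathcal Z_{q,1})\le\operatorname{sh}(\mathcal Z).$$

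To see this, note that a set shattered by either part omits $q$ and is shattered by $\mathcal Z$. If both parts shatter it, then $\mathcal Z$ also shatters its union with $\{q\}$.

Given $x$, scan the tasks in a fixed order, starting from $\mathcal Z=\mathcal X$. At task $q$, guess the label $b$ that maximizes $\operatorname{sh}(\mathcal Z_{q,b})$, breaking ties toward $0$. If $\phi_x(q)=1-b$, make a *correction*: output $1-b$ and replace $\mathcal Z$ by $\mathcal Z_{q,1-b}$. Otherwise output $b$.

Each correction at least halves $\operatorname{sh}(\mathcal Z)$. This count stays at least one because $x$ remains in $\mathcal Z$. So there are at most $v\ell$ corrections. Their positions determine the whole output, so at most $(n+1)^{v\ell}=2^{v\ell^2}$ different outputs occur.

Let $T_x$ be the set of tasks with output $1$. The output agrees with $\phi_x$ wherever $\phi_x$ is defined, so

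$$\{q:\bar F(q,x)>s_v\}\subseteq T_x\subseteq\{q:\bar F(q,x)>s_v/2\}.$$

On $T_x$ we have $F_3(\cdot,x)=\bar F(\cdot,x)-F_2(\cdot,x)>15\Gamma/\sqrt v$. Lemma 2 and Markov's inequality give $p(T_x)\le100v/(225m)\le v/(2m)$. ∎

### A.5 Private Tasks: Proof of the Upper Bound in Theorem 3

Put $\delta'=\delta/3$ and $K=\ell+2$, and define

$$\eta=\frac\epsilon{18(K+\ln(1/\delta'))},\qquad\zeta=\frac{\ell^2+\ln(5m/\delta')}\eta,$$

$$\Delta^2=30000\,\Gamma^2\zeta\log_2(2t),\qquad\sigma=\frac{8\sqrt{\ln(2/\delta')}}\epsilon.$$

Note that $\zeta\ge K$ and $\eta\le1/18$. For $T\subseteq\mathcal Q$, let $N(T)$ be the number of clients whose task is in $T$. The decompositions and families of Appendix A.4 are fixed in advance as functions of $p$.

> **Algorithm 2: BPM with private tasks**
>
> 1. Give every task weight $1$, and set $c=0$. Throughout, $p$ denotes the normalized weights.
> 2. While $c<m$:
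>    - The options are STOP, with score $0$, and the pairs $(v,T)$ with $v\in\mathcal V$ and $T\in\mathcal T_v(p)$, with score $N(T)-2v\zeta$.
>    - Choose an option with probability proportional to $\exp(\eta\cdot\text{score})$.
>    - On STOP, leave the loop. Otherwise double the weights on $T$ and add $v$ to $c$.
> 3. Publish $p$. Write its matrix $F_1$ as $F_1(q,x)=\langle L_q,R_x\rangle$, with $\|L_q\|\le10\Gamma$ and $\|R_x\|\le1$.
> 4. Publish $Z=\sum_iR_{x_i}+\mathcal N(0,\sigma^2I)$.
> 5. Send $z_j=\sum_i\bar F(q_j,x_i)+\mathcal N(0,\sigma^2\Delta^2)$ to client $j$, who outputs $y_j=\langle L_{q_j},Z\rangle+z_j$.

**Accuracy.** Whichever $p$ is chosen, $y_j$ is unbiased and has variance at most $\sigma^2(100\Gamma^2+\Delta^2)$. Write $\mathsf L=\ln(mn/\delta)$. Then $\zeta=O(\mathsf L^3/\epsilon)$, $\Delta=O(\Gamma\mathsf L^2/\sqrt\epsilon)$ and $\sigma=O(\sqrt{\mathsf L}/\epsilon)$. This gives the stated error. It remains to prove privacy.

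**Step 1: no task is selected often.** Choosing $(v,T)$ multiplies the total weight by $1+p(T)\le e^{v/(2m)}$. The counter $c$ always stays below $2m$, so the total weight never exceeds $en$. Therefore, in every execution, each task in $\mathcal Q$ belongs to the chosen set in at most $\log_2(en)\le K$ rounds. There are at most $m$ rounds in total.

**Step 2: the loop is $(\epsilon/2,\delta')$-DP.** Let $P$ and $P'$ be the laws of the sequence of choices when client $i$ has task $q$ and $q'$, respectively. Given the history before round $k$, consider the selection rule with client $i$ removed from the counts. Let $a_k$ and $a'_k$ be the probabilities, under this rule, of choosing a set that contains $q$ and $q'$, respectively. Let $I_k$ and $I'_k$ indicate these events for the actual choice. The likelihood ratio of a sequence is

$$\frac P{P'}=\prod_ke^{\eta(I_k-I'_k)}\,\frac{1+(e^\eta-1)a'_k}{1+(e^\eta-1)a_k}\le\exp\Big(\eta K+2\eta\sum_ka'_k\Big).$$

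Under $P$, the conditional probability that $I'_k=1$ is at least $e^{-\eta}a'_k\ge a'_k/2$. Hence $\mathbb E[e^{-I'_k}\mid\text{history}]\le e^{-a'_k/4}$, and the process $\exp\sum_k(a'_k/4-I'_k)$ is a supermartingale.

Step 1 gives $\sum_kI'_k\le K$. By Markov's inequality, $\sum_ka'_k\le4(K+\ln(1/\delta'))$ except with probability $\delta'$. In that case the log likelihood ratio is at most $9\eta(K+\ln(1/\delta'))=\epsilon/2$.

**Step 3: the selected split suits the actual clients.** Call a round *bad* if it does one of the following:

- it chooses a pair $(v,T)$ with $N(T)\le v\zeta$;
- it chooses STOP although some pair has $N(T)>3v\zeta$.

STOP contributes $1$ to the normalizing sum. So the conditional probability that a given round is bad is at most

$$\sum_{v\in\mathcal V}2\cdot2^{v\ell^2}e^{-\eta v\zeta}+e^{-\eta\zeta}\le2\sum_{v\ge1}\Big(\frac{\delta'}{5m}\Big)^v+\frac{\delta'}{5m}\le\frac{\delta'}m.$$

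With probability at least $1-\delta'$, no round is bad. In that case the loop must end with STOP. Otherwise the chosen sets would satisfy $\sum N(T)>\zeta c\ge Km$, whereas Step 1 gives $\sum N(T)\le Km$.

The final $p$ then has $N(T)\le3v\zeta$ for all pairs $(v,T)$. By Lemma 3, for every $x$ and every $v\in\mathcal V$, at most $6v\zeta$ clients have $|\bar F(q_j,x)|>s_v$. Moreover, $\|\bar F\|_{\max}\le11\Gamma<s_1$. Let $v^*>t/2$ be the largest element of $\mathcal V$. Grouping the entries by size gives, for every $x$ and every $|S|\le t$,

$$\sum_{j\in S}\bar F(q_j,x)^2\le t\,s_{v^*}^2+\sum_{v\in\mathcal V,\,v\ge2}6v\zeta\,s_{v/2}^2\le5000\,\Gamma^2+30000\,\Gamma^2\zeta\log_2t\le\Delta^2.\tag{10}$$

**Step 4: composition.** Fix $|S|\le t$ and $i\notin S$. Call $p$ *good* if $\sum_{j\in S}\bar F(q_j,x)^2\le\Delta^2$ for all $x$. This condition does not involve $D_i$, and by (10) it fails with probability at most $\delta'$.

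Given a good $p$, the vector $(Z,z_S/\Delta)$ is a statistic of sensitivity at most $2\sqrt2$ in $D_i$, plus $\mathcal N(0,\sigma^2I)$. For $\epsilon'<1$, Gaussian noise of scale greater than $\sqrt{2\ln(1.25/\delta')}/\epsilon'$ times the sensitivity gives $(\epsilon',\delta')$-DP (Dwork & Roth, 2014, Theorem A.1). So this release is $(\epsilon/2,\delta')$-DP.

Now let $P$ and $P'$ be the laws of the coalition's whole view $(p,Z,z_S)$ on the two inputs. For any event $E$,

$$P(E)\le2\delta'+\mathbb E_{p\sim P}\min\{1,e^{\epsilon/2}P'(E\mid p)\}\le3\delta'+e^\epsilon P'(E),$$

where the last inequality uses Step 2. The outputs $y_S$ are computed from this view and the coalition's own data. This proves the theorem. ∎

### A.6 Calculations for Section 5

**Proof of Corollary 4.** Here $A=(I+\lambda P)/(1+\lambda)$, so $\Phi_t(A)=\frac\lambda{1+\lambda}\Phi_t(P)$. Put $Y=P-\frac kmI$, which has zero diagonal.

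Write $P=UU^\top$, where $U$ has $k$ orthonormal columns. Its rows have norm $\sqrt{k/m}$, so $\gamma_F(P)\le k/\sqrt m$. Also $\beta(P)\le\sqrt m$, and in case (b) $\nu(Y)\le\sqrt{k/m}$. These three bounds give the upper estimates.

For the lower estimates, note that $\langle B',LR\rangle=\langle B'R^\top,L\rangle$ implies $\langle B',B\rangle\le\beta(B')\gamma_F(B)$. We have $\gamma_F(Y)\le2k/\sqrt m$ and $\beta(Y)\le\sqrt m\,\|Y\|_{\rm op}\le\sqrt m$. Let $s$ be the largest $\ell_1$ norm of a row of $P$. Every decomposition of $P$ in (2) satisfies

$$\frac k2\le\langle Y,P\rangle\le\frac{2k}{\sqrt m}\,\beta(A_0)+\sqrt m\,\gamma_F(A_1)+s\sqrt m\,\nu(A_2).$$

Therefore

$$\frac{\Phi_t(P)}{\sqrt m}\ge\min\Big\{\frac14,\ \frac{\tau k}{2m},\ \frac{\tau k\sqrt t}{2sm}\Big\}.$$

In case (a), $s=1$. In case (b), $s\le\sqrt k$ by Cauchy–Schwarz. Theorem 2 completes the proof. ∎

**Indexed mean estimation.** The bounds $\gamma_2(F)\le\sqrt n$ and $\|F\|_{\max}=1$ give $\Gamma\le\sqrt{\min(t,n)}$. Let $v$ be the largest power of two that is at most $\min(t,n)$. A Hadamard matrix $H$ of order $v$ is the difference of two $0/1$ matrices, and both are submatrices of $F$. By (9), $v^2=\langle H,H\rangle\le2v^{3/2}\Gamma$. Thus $\Gamma\ge\sqrt v/2$.

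**The high-girth example.** Consider the bipartite graph between $t$ chosen rows and all columns. A cycle in it would have length at most $2t$ and would give a closed non-backtracking walk of that length in the original graph. So it is a forest. Orient each tree toward a root. This writes the submatrix as the sum of a matrix with at most one $1$ in each row and a matrix with at most one $1$ in each column. Each of these has $\gamma_2\le1$.

For the lower bound, let $A$ be the full adjacency matrix and put $Y=A-\frac tm\mathbf1\mathbf1^\top$. Then $\|Y\|_{\rm op}\le2\sqrt t$ and $\|Y\|_1\le2mt$. Hence $\langle Y,B\rangle\le2m\sqrt t\,\kappa_t(B)$ for every $B$. Since $\langle Y,A\rangle=mt-t^2\ge mt/2$, we conclude that $\Gamma\ge\kappa_t(A)\ge\sqrt t/4$.
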